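# The Price of Dummy Nodes: Tight Sinkhorn Bounds for Partial Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial Optimal Transport (POT) is commonly solved by adding dummy nodes and running Sinkhorn. Truong et al. recently asked how much this method gains from tuning the regularization $\gamma$. We determine the answer, which depends on the ratio $\kappa$ of total mass to transported mass. For error $\eta\|C\|_\infty$ per unit of transported mass, the worst-case iteration count is $\Theta(\kappa\eta^{-2}\log n)$ over a wide range of parameters. One instance gives the lower bound for every dummy penalty, every cooling schedule and every way of averaging iterates, even when these are chosen with knowledge of the instance. Matching a constant number of points to constant accuracy can therefore take $\Omega(n)$ iterations. The factor $\kappa$ comes from the reduction: the three-block update inside the accelerated algorithm ASPOT, run without momentum, takes $\Theta(\eta^{-2}\log n)$ iterations.

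## 1. Introduction

POT moves a prescribed mass $s$ between marginals $r,c\in\mathbb R^n_+$ and leaves the rest in place. It is most useful when much of the data should stay unmatched. Every feasible plan costs at most $s\|C\|_\infty$, so we describe an instance and an additive error $\varepsilon$ by
$$\kappa=\frac{\max\{\|r\|_1,\|c\|_1\}}{s},\qquad \eta=\frac{\varepsilon}{s\|C\|_\infty}.$$

The standard solver reduces POT to balanced transport with dummy nodes [2] and applies Sinkhorn. Nguyen et al. [3] made its output feasible and bounded its iteration count by $\tilde O(\varepsilon^{-4})$. Truong et al. [1] state the bound $\varepsilon^{-3-o(1)}$ for a tuned $\gamma$. They also propose ASPOT, which adds momentum to a three-block update that uses no dummy nodes. Neither paper gives a lower bound on the iteration count. This leaves two questions:

1. What is the best complexity that tuning can give Sinkhorn on the dummy-node reduction?
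2. Does the three-block update have an advantage of its own, apart from momentum?

Our contributions are the following.

1. We construct an instance with unit masses on which every tuning takes $\Omega(\kappa\eta^{-2}\log s)$ steps (Theorem 1). Until then, all iterates are at $\ell_1$ distance at least $s/4$ from every $\varepsilon$-approximation. The reduction thus fails to give a near-linear-time algorithm, even for constant $\eta$.
2. We show that a constant $\gamma$ attains $O(\kappa\eta^{-2}\log(en\kappa))$ iterations, however large the dummy penalty is (Theorem 2). This improves the Sinkhorn bounds of [1, 3]. We also show that the particular $\gamma$ prescribed in [1] can miss the required accuracy (Section 4.1).
3. We prove that the three-block update needs only $O(\eta^{-2}\log(en\kappa))$ sweeps, and that this is tight (Theorems 3 and 4). The two formulations are therefore separated by a factor $\kappa$.

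| Algorithm | Iterations, each costing $\tilde O(n^2)$ |
|---|---|
| Feasible Sinkhorn [3] | $\tilde O(\kappa^4/\eta^4)$ |
| APDAGD [3] | $\tilde O(\sqrt n\,\kappa/\eta)$ |
| Dual Extrapolation [3] | $\tilde O(\kappa/\eta)$ |
| Tuned Sinkhorn, as stated in [1] | $\tilde O((\kappa/\eta)^{3+o(1)})$ |
| ASPOT, as stated in [1] | $\tilde O(n^{1/3}(\kappa/\eta)^{5/3})$ |
| **Dummy-node Sinkhorn, best tuning (this paper)** | $\Theta(\kappa\eta^{-2}\log n)$ |
| **Three-block Sinkhorn, best fixed $\gamma$ (this paper)** | $\Theta(\eta^{-2}\log n)$ |

**Table 1.** Complexity of POT algorithms. Earlier bounds are converted using $\varepsilon=\eta/\kappa$. The last two rows hold, for example, when $10\le\kappa\le\sqrt n$, $\eta$ is small, and $n$ exceeds a fixed power of $1/\eta$.

## 2. Preliminaries

### 2.1 Problem formulation

**Notation.** Matrix norms are entrywise. We write $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$, $H(x)=-\langle x,\log x\rangle$ and $\rho(a,b)=b-a+a\log(a/b)$. For a set $\mathcal T$ of positions, $X(\mathcal T)$ is the sum of the entries of $X$ on $\mathcal T$. We normalize $\|C\|_\infty=1$, so $\varepsilon=\eta s$, and assume $C\ge0$, $r,c>0$ and $0<\eta\le1$. We put $D=1/\gamma$, $K=e^{-DC}$ and $\Lambda=\log(en\kappa)$.

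For $0<s\le\min\{\|r\|_1,\|c\|_1\}$, POT minimizes $\langle C,X\rangle$ over
$$\mathcal U(r,c,s)=\{X\ge0:\ X\mathbf 1\le r,\ X^\top\mathbf 1\le c,\ \|X\|_1=s\}.$$

**Definition 1.** An *$\varepsilon$-approximation* is a plan in $\mathcal U(r,c,s)$ whose cost exceeds the minimum, OPT, by at most $\varepsilon$.

For $z=(u,v,w)$, let $p=e^u$, $q=e^v$ and $B_{ij}=e^wp_iq_jK_{ij}$. The entropic dual [1, 3] is
$$\varphi(z)=\|B\|_1+\|p\|_1+\|q\|_1-\langle u,r\rangle-\langle v,c\rangle-ws .$$
The $\ell_1$ norm of its gradient is the residual
$$E(B,p,q)=\|B\mathbf 1+p-r\|_1+\|B^\top\mathbf 1+q-c\|_1+\big|\|B\|_1-s\big|.$$

### 2.2 Dummy nodes and rounding

The reduction of [2] adds an index $d=n+1$ and a penalty $A$:
$$\tilde C=\begin{pmatrix}C&0\\0&A\end{pmatrix},\qquad \tilde r=\binom{r}{\|c\|_1-s},\qquad \tilde c=\binom{c}{\|r\|_1-s}.$$
When using it we assume that both dummy masses are positive. Indices $i\le n$ are called *real*. We write an extended plan as $\begin{pmatrix}B&p\\q^\top&\omega\end{pmatrix}$ and call $B$ its real block.

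We use two facts about rounding.

**(R1)** [3, Theorem 6] Given $(B,p,q)\ge0$ with residual $E$, ROUND-POT returns in $O(n^2)$ time a nonnegative triple with residual zero, at $\ell_1$ distance at most $23E$.

**(R2)** ROUND-POT and the rounding of [5] both decrease entries and then add a matrix $e_1e_2^\top/\|e_1\|_1$. Here $e_1,e_2\ge0$, and $e_{2,j}\le c_j$ for real $j$. So if $c=\mathbf 1$, they add mass at most $1$ to any set of real positions containing at most one position per row.

## 3. Algorithms and Their Limits

### 3.1 Tuned Sinkhorn

Algorithm 1 describes the tunings we allow. Its choices may depend on the whole instance.

> **Algorithm 1: Dummy-node Sinkhorn with arbitrary tuning**
>
> Choose $A\in[0,\infty]$ and set $h_0=0\in\mathbb R^{n+1}$. For $t=1,2,\dots$:
>
> 1. Choose $\gamma_t>0$, no larger than any earlier value, and $y_t\in\operatorname{conv}\{h_0,\dots,h_{t-1}\}$.
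> 2. Perform the following row step, or the analogous column step:
> $$h_t=\Psi_{\gamma_t}(y_t),\qquad \Psi_\gamma(y)_i=\gamma\log\tilde r_i-\gamma\log\sum_{j\le n+1}e^{(y_j-\tilde C_{ij})/\gamma}.$$
> The resulting plan is $(X_t)_{ij}=\exp\big((h_{t,i}+y_{t,j}-\tilde C_{ij})/\gamma_t\big)$.

*Plain Sinkhorn*, the iteration in [1, Algorithm 3], alternates rows and columns with constant $\gamma$ and $y_t=h_{t-1}$. Algorithm 1 also covers annealing that preserves potentials [7, 9]. Annealing that preserves scalings [8] is the choice $y_t=(\gamma_t/\gamma_{t-1})h_{t-1}$. Damping, restarts and Halpern anchoring are covered too.

**Theorem 1.** *There are absolute constants $a_0,K_0>0$ with the following property. Let $\eta\le10^{-4}$, and let $n,k$ be integers with $\eta^{-K_0}\le k\le n/10$. There is an instance with $r=c=\mathbf 1_n$ and $s\in[k/2,k]$ such that, for every run of Algorithm 1 and every convex combination $X$ of the plans $X_t$ with*
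$$t\le a_0\,\kappa\,\eta^{-2}\log s,$$

1. *the real block of $X$ is at $\ell_1$ distance at least $s/4$ from every $\eta s$-approximation;*
2. *neither rounding in (R2) turns $X$ into an $\eta s$-approximation.*

*Proof sketch.* The difference between the potential of an outlier and that of the dummy node acts as a price for transported mass. The optimum uses augmenting paths of length about $1/\eta$, which stay closed until this price reaches a constant. The dummy node has mass about $n$, so a shortfall of $\eta s$ in the transported mass moves the price by only about $\gamma\eta/\kappa$ per step.

A large $\gamma$ would speed this up. We prevent that with decoy paths of high entropy, which supply the missing mass until $\gamma=O(\eta/\log s)$. Section 3.3 states the lemmas that make this precise.

**Theorem 2.** *For every $A\in[1,\infty)$, plain Sinkhorn with $\gamma=\eta/(10\Lambda)$ reaches, after a row step, marginal error at most $\eta s/250$ within $O(\kappa\Lambda/\eta^2)$ steps. ROUND-POT then returns an $\eta s$-approximation.*

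**Remark 1.** Theorems 1 and 2 match up to a constant when $s\ge n^{\Omega(1)}$, and up to a logarithm otherwise. For constant $\eta$ and $s$, Theorem 1 gives $\Omega(n)$ steps, or $\Omega(n^3)$ operations with a dense kernel.

### 3.2 Three-block Sinkhorn

Algorithm 2 cycles through the updates called the Greenkhorn step in [1].

> **Algorithm 2: Three-block Sinkhorn**
>
> Start from $u=\log r$ and $v=\log c$, with $w$ chosen so that $\|B\|_1=s$. Repeat this sweep, recomputing $(B,p,q)$ after each line:
>
> 1. $u\leftarrow u+\log r-\log(B\mathbf 1+p)$
> 2. $v\leftarrow v+\log c-\log(B^\top\mathbf 1+q)$
> 3. $w\leftarrow w+\log s-\log\|B\|_1$

**Theorem 3.** *With $\gamma=\eta/(10\Lambda)$, Algorithm 2 reaches $E\le\eta s/100$ within $O(\Lambda/\eta^2)$ sweeps. ROUND-POT then returns an $\eta s$-approximation.*

*Proof sketch.* The residual after a sweep is controlled by how far $B$ moved during it. Since $B$ has mass $s$, the sweep lowers $\varphi$ by $\Omega(\min\{E,s\}^2/s)$, however much mass sits in the slacks. It remains to confine the iterates to a box of side $O(1/\gamma)$.

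The constant $K_0$ in our proof is very large. For fixed $\gamma$, small instances suffice, and they also show that Theorem 3 is tight.

**Theorem 4.** *Let $\eta\le10^{-4}$, and let $s$ be an integer with $\max\{\sqrt n,1/\eta\}\le s\le n/10$. There is an instance with $r=c=\mathbf 1_n$ such that, for every $\gamma>0$, obtaining an $\eta s$-approximation by rounding an iterate as in (R2) requires*

1. *$\Omega(\kappa\eta^{-2}\log n)$ steps of plain Sinkhorn, for every $A\in[1,\infty)$;*
2. *$\Omega(\eta^{-2}\log n)$ sweeps of Algorithm 2.*

**Remark 2.** In the registration experiments of [1], ASPOT overtakes dummy-node Sinkhorn only when the transported fraction is small. Our theorems show that an advantage at small fractions can arise without momentum. Being worst-case results, they do not identify the cause in those experiments.

### 3.3 The hard instance and its lemmas

Set
$$\tau=\tfrac1{120},\qquad L=\Big\lfloor\frac1{16\eta}\Big\rfloor,\qquad m=\lfloor k^\tau\rfloor-2 .$$
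Let $N$ be the largest multiple of $m$ with $2LN\le k$, and let $s=2LN$. With $K_0=20/\tau^2$, we have $s\ge k/2$, $\kappa=n/s\ge10$, and
$$L\ge625,\qquad L^{18/\tau}\le m\le n^\tau-2,\qquad \log m\ge\tfrac\tau2\log s. \tag{1}$$

Rows and columns share one index set. It contains *layers* $P_0,\dots,P_L$ and $Q_1,\dots,Q_L$, each a copy of $[N]$. The other $n-s-N\ge n/2$ points are *outliers*. The $s$ points in layers other than $P_0$ are *inner*.

Partition $[N]$ into groups of size $m$. The cost is symmetric and equals $1$ except on the following *edges*.

| Edge | Layers | Pairs of points | Cost |
|---|---|---|---|
| block | $P_l,\ P_{L+1-l}$ for $1\le l\le L$ | same group | $0$ |
| block | $Q_l,\ Q_{L+1-l}$ for $1\le l\le L$ | same group | $1/L$ |
| single | $P_l,\ P_{L-l}$ for $1\le l<L$ | same element | $0$ |
| single | $Q_l,\ Q_{L-l}$ for $1\le l<L$ | same element | $0$ |
| gate | $P_0,\ P_L$ in either order | same element | $1/4$ |

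The $Q$ layers are the decoy. Let $\mathcal T$ be the set of single edges between $P$ layers. It is symmetric and has at most one position per row.

**Lemma 1.** *Every $\eta s$-approximation $X$ has $X(\mathcal T)\ge s/3$.*

By symmetry, row and column steps apply the same map $\Psi_\gamma$. This map reverses order and satisfies $\Psi_\gamma(y+a\mathbf 1)=\Psi_\gamma(y)-a\mathbf 1$.

Let $\mathcal K$ be the convex set of vectors $y$ that are constant on each layer, take a common value $y_o$ on the outliers, and satisfy
$$y_o-\tfrac14\le y_i\le y_o\quad(i\le n),\qquad y(P_1)\le\dots\le y(P_L).$$
Define the *price* $\mu(y)=y_o-y_d$ and the threshold
$$\gamma^\circ=\frac{1-3\tau}{\log(n\kappa/2)}\le\frac1{\log n}.$$

**Lemma 2.** *Let $y\in\mathcal K$, $\gamma>0$ and $h=\Psi_\gamma(y)$.*

- *(a) The plan of this step has mass at most $s/m$ on $\mathcal T$.*
- *(b) For real $i$, $\ 0\le h_o-h_i\le\max\{\mu(y),0\}+2\tau$.*
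- *(c) If $\mu(y)\le24\tau$, then $h\in\mathcal K$.*
- *(d) If $\mu(y)\le3\tau$, then $\mu(h)\le4\tau$. If moreover $\gamma\ge\gamma^\circ$, then $\mu(h)\le3\tau$.*

The next lemma is the source of the factor $\kappa$.

**Lemma 3.** *Let $\lambda=4/(\kappa L^2\log m)$. For each $\gamma<\gamma^\circ$ there are vectors $F=F^\gamma$ and $G=G^\gamma$ such that:*

- *(a) $\Psi_\gamma(G)\le F+\lambda\mathbf 1$ and $\Psi_\gamma(F)\ge G-\lambda\mathbf 1$.*
- *(b) $F_d=-2\tau$, $\ F_o=G_d=0$, $\ F_i\ge-\tau$ for real $i$, and $G\le2\tau\mathbf 1$.*
- *(c) Along any nonincreasing sequence $(\gamma_t)$ in $(0,\gamma^\circ)$,*
$$\sum_t\big(\|F^{\gamma_{t+1}}-F^{\gamma_t}\|_\infty+\|G^{\gamma_{t+1}}-G^{\gamma_t}\|_\infty\big)\le15\tau .$$

The upper bounds use two further lemmas. The first shows that the entropic bias scales with $s$. The second is a form of the argument of Dvurechensky et al. [6].

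**Lemma 4.** *Let $\gamma=\eta/(10\Lambda)$, and let $B_{ij}=e^wp_iq_jK_{ij}$ with $p,q>0$. If $E(B,p,q)\le\eta s/100$, then ROUND-POT returns an $\eta s$-approximation.*

**Lemma 5.** *Let $W\ge1$ and $e_1,\dots,e_T\in[0,1]$ satisfy $\sum_{j>t}e_j^2\le We_t$ for all $t$. If $0<\delta\le1$ and $T\ge1+5W/\delta$, then $\min_te_t\le\delta$.*

Complete proofs are in Section 7.

## 4. Examples

### 4.1 The tuning prescribed in [1]

Theorem 2 of [1] takes $\gamma=(2\varepsilon/(49H_{\min}))^{1/p}$, where $H_{\min}=\min\{H(r),H(c)\}$ and $p$ is a free exponent. It stops at marginal error $2\varepsilon/49$. For each fixed $p>1$, this can fail to give an $\varepsilon$-approximation.

Take $r=c=(\frac12,\frac12)$, $s=\frac12$, and the unnormalized cost $C=\begin{pmatrix}0&\gamma\\\gamma&0\end{pmatrix}$. Then $\mathrm{OPT}=0$. By symmetry, every real block is a multiple of $\begin{pmatrix}1&1/e\\1/e&1\end{pmatrix}$. At termination its mass is at least $\frac12-O(\varepsilon)$, and rounding moves $O(\varepsilon)$ mass. The output therefore costs at least
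$$\gamma\Big(\frac1{2(1+e)}-O(\varepsilon)\Big)=\Theta(\varepsilon^{1/p}),$$
which exceeds $\varepsilon$ when $\varepsilon$ is small.

### 4.2 Squared Euclidean costs

Theorem 1 persists for squared Euclidean costs in high dimension. Introduce one coordinate for each $m\times m$ block and one for each single or gate edge. This writes $1-C_{ij}=\langle x_i,x'_j\rangle$ with squared norms at most $2$. Private coordinates make these squared norms exactly $2$, so $\frac12\|x_i-x'_j\|_2^2=1+C_{ij}$.

In a run with cost $1+C$, subtract $\frac12$ from the real potentials and add $\frac12$ to the dummy potential. The result is a run with cost $C$, penalty $A+1$ and the same plans. Its starting vector is constant on real points and has price $-1$. The proof in Section 7.4 allows this start. The relative accuracy changes by a factor of two.

## 5. Conclusion

No choice of penalty, cooling or averaging improves the worst case of dummy-node Sinkhorn beyond $\kappa\eta^{-2}\log n$ iterations. Updating the mass multiplier directly removes the factor $\kappa$ at the same cost per iteration.

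Our lower bounds concern these algorithms, and Dual Extrapolation [3] has a better dependence on $\eta$. Theorem 1 does not cover extrapolation such as ASPOT's momentum, increases of $\gamma$, or a start that already knows the optimal price. We leave open how much of the factor $\kappa$ momentum can recover on the dummy-node reduction.

## 6. Additional Literature Review

Benamou et al. [12] already solved POT with three projections, one of them onto the mass constraint, but gave no complexity bound. Le et al. [4] stated $\tilde O(\varepsilon^{-2})$ iterations for the dummy-node reduction. Their output was shown to be infeasible in [3], and Theorem 2 recovers their exponent with a feasible output. Our upper bounds combine a descent inequality with a bound on the potentials, following [5, 6]. Peyré [13] develops this scheme for more general Bregman projections.

The closest lower bounds concern balanced transport. Wang [10] shows that $\Theta(1/\gamma)$ is the sharp time scale on a fixed instance as $\gamma\to0$. He [11] gives lower bounds for scaling a fixed kernel. For annealing, Chizat [8] identifies a $t^{-1/2}$ limit through a proxy for the iterates, and Lipinski and Buze [9] show that summable temperature schedules can fail. None of these involves $\kappa$.

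The monotonicity and nonexpansiveness of the Sinkhorn map are classical [7, 14]. Long augmenting paths are a standard obstacle for local matching algorithms. The new ingredients here are the decoy and the barriers of Lemma 3, whose defect carries the factor $1/\kappa$ at every temperature below $\gamma^\circ$.

## 7. Appendix

### 7.1 Proof of Lemma 1

The single and gate edges form a matching of size $2(L-1)N+2N=s$ and cost $N/2$. Since $\eta s\le N/8$, we have $\langle C,X\rangle\le5N/8$.

Fix $1\le l_0<L$, and let $\mathcal T_{l_0}$ be the part of $\mathcal T$ in the rows $P_{l_0}$. For $1\le l\le L$, put
$$\alpha(P_l)=\tfrac14+\tfrac12\mathbb 1[l>l_0],\qquad \beta(P_{L+1-l})=1-\alpha(P_l),\qquad \alpha(Q_l)=\beta(Q_l)=1-\tfrac lL .$$
Put $\alpha=\beta=0$ elsewhere. Then
$$C_{ij}+\tfrac12\mathbb 1[(i,j)\in\mathcal T_{l_0}]\ge1-\alpha_i-\beta_j,$$
with equality on all edges. Also $\|\alpha\|_1+\|\beta\|_1=LN+(L-1)N=s-N$.

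Summing against $X$ gives $\langle C,X\rangle+\frac12X(\mathcal T_{l_0})\ge N$, so $X(\mathcal T_{l_0})\ge3N/4$. Summing over $l_0$ gives $X(\mathcal T)\ge\frac34(L-1)N\ge s/3$. ∎

### 7.2 Proof of Lemma 2

Shift $y$ so that $y_d=0$. Write $b=e^{y/\gamma}$, $a=e^{h/\gamma}$, $\theta=e^{-1/\gamma}$ and $x=b_o=e^{\mu(y)/\gamma}$. Then $S=\sum_{j\le n}b_j$ lies in $[nx/2,nx]$, and
$$\frac1{a_i}=1+\theta S+\sum_{j\le n}(K_{ij}-\theta)b_j\quad(i\le n),\qquad a_d=\frac{n-s}{S+e^{-A/\gamma}}. \tag{2}$$
The sum in (2) has at most $m+1$ nonzero terms, each in $[0,(1-\theta)x]$. It vanishes for outliers. By symmetry, $h$ is constant on each layer.

**(a)** Consider a row of $P_l$ with $1\le l<L$. Since $b(P_{L-l})\le b(P_{L+1-l})$, its single entry is no larger than each of its $m$ block entries. The row sums to $1$, so the single entry is at most $1/m$. A column step gives the transposed plan, and $\mathcal T$ is symmetric.

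**(b)** By (2),
$$1\le\frac{a_o}{a_i}\le1+(m+1)(1-\theta)\min\Big\{x,\frac2{\theta n}\Big\}.$$
If $\gamma\le2/\log n$, the first term of the minimum and (1) give
$$h_o-h_i\le\max\{\mu(y),0\}+\gamma\log(m+2)\le\max\{\mu(y),0\}+2\tau .$$
Otherwise $\theta\ge n^{-1/2}$. The second term and $\gamma(1-\theta)\le1$ then give $h_o-h_i\le2(m+1)/\sqrt n\le2\tau$.

**(c)** Part (b) gives $h_o-h_i\le26\tau\le\frac14$. For $i\in P_l$ with $1\le l<L$, the sum in (2) is
$$(1-\theta)\big(m\,b(P_{L+1-l})+b(P_{L-l})\big),$$
which is nonincreasing in $l$. For $l=L$, the single edge is replaced by a gate. It contributes
$$(e^{-1/(4\gamma)}-\theta)\,b(P_0)\le(1-\theta)e^{-1/(4\gamma)}b(P_0)\le(1-\theta)\,b(P_1),$$
which is at most the contribution of the single edge for $l=L-1$. Hence $a(P_1)\le\dots\le a(P_L)$.

**(d)** Let $x_1=e^{3\tau/\gamma}\ge\max\{x,1\}$. Since $S/(1+\theta S)$ increases with $S$,
$$e^{\mu(h)/\gamma}=\frac{S+e^{-A/\gamma}}{(n-s)(1+\theta S)}\le\frac{x_1}{1-1/\kappa}\Big(\frac1{1+\theta nx_1}+\frac1n\Big).$$
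If $\gamma\ge\gamma^\circ$, then $\theta nx_1\ge2/\kappa$. The bracket is then at most $1-\frac5{3\kappa}+\frac1{2\kappa}\le1-\frac1\kappa$, so $\mu(h)\le3\tau$. If $\gamma<\gamma^\circ$, the right side is at most $2x_1$, so $\mu(h)\le3\tau+\gamma\log2\le4\tau$. ∎

### 7.3 Proof of Lemma 3

Put $\xi=L^{-2}$, $Z=e^{2\tau/\gamma}$ and $\nu=me^{-1/(L\gamma)}$. For $\gamma<\gamma^\circ$, (1) gives
$$e^{-\tau/\gamma}\le n^{-\tau}\le\frac1m,\qquad ne^{-1/\gamma}Z\le\frac2\kappa e^{-\tau/\gamma}\le\frac2{\kappa m}. \tag{3}$$

**Construction.** We set $F=\gamma\log a$ and $G=\gamma\log b$. Outside the decoy, $a$ and $b$ are as follows.

| | dummy | outliers | $P_0$ | $P_l$, $l\ge1$ |
|---|---|---|---|---|
| $a$ | $1/Z$ | $1$ | $1$ | $\xi$ |
| $b$ | $1$ | $Z$ | $(1-\xi)Z$ | $(1-\xi)/(m\xi)$ |

On the decoy there are three regimes. Each is an interval of $\gamma$, possibly empty.

- **Regime I, $\nu\ge4/\xi$.** Put $a(Q_l)=\xi$ and $b(Q_l)=(1-\xi)/(\nu\xi)$.
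- **Regime II, $\xi^2/4<\nu<4/\xi$.** Put $a(Q_L)=1$ and
$$\frac{a(Q_l)}{a(Q_{l+1})}=\frac{\nu\, l\xi^2}{1-(l+1)\xi^2}\quad(l<L),\qquad b(Q_{L+1-l})=\frac{1-l\xi^2}{\nu\,a(Q_l)}\quad(l\le L).$$
These ratios lie in $[1/(4L^8),\,1/2]$.
- **Regime III, $\nu\le\xi^2/4$.** Put $a(Q_l)=\xi$ for $l<L$, $a(Q_L)=1$, and $b(Q_l)=(1-\xi)/\xi$.

In Regimes II and III we have $1/(L\gamma)>\log(m\xi/4)\ge\frac12\log m$, so
$$\gamma\le\frac2{L\log m}. \tag{4}$$

**Parts (b) and (c).** We claim that every inner point satisfies
$$-\tau\le F_i\le0,\qquad |G_i|\le\tau. \tag{5}$$
Always $a_i\le1$. Except on the decoy in Regime II, $a_i$ and $b_i$ lie in $[1/m,m]$, and $\gamma\log m\le\tau$ by (3). On the decoy in Regime II, $|\log a_i|$ and $|\log b_i|$ are at most $L\log(4L^8)\le9L\log L$. Then (4) and (1) give (5). Part (b) follows.

Within a regime, $F^\gamma$ and $G^\gamma$ are affine in $\gamma$, so their increments along a monotone sequence telescope. Between any two temperatures, $F$ changes by at most $\tau$ and $G$ by at most $2\tau$. Three regimes and two transitions contribute at most $5\cdot3\tau$, which proves (c).

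**Part (a).** Consider the matrix $Y_{ij}=a_ib_je^{-\tilde C_{ij}/\gamma}$.

*Real rows sum to at least $1$.* The dummy entry of row $i$ is $a_i$, which settles the rows with $a_i=1$. In Regime II, a row of $Q_l$ with $l<L$ has mass $1-l\xi^2$ on its block and $l\xi^2$ on its single edge. Every other row has dummy entry $\xi$. It has mass $1-\xi$ on its block, except for decoy rows in Regime III, which have this mass on their single edge.

*The dummy row* sums to at least $n-s-\xi N$, counting only the outliers and $P_0$.

*Real columns.* By (3), entries of cost $1$ contribute at most $2/(\kappa m)\le1/m$ to a real column. An outlier column therefore sums to at most $1+2/(\kappa m)$. A column of $P_0$ receives $1-\xi$ from the dummy row and at most $Ze^{-1/(4\gamma)}\le1/m$ from its gate, so it sums to at most $1$.

An inner column receives at most $e^{\tau/\gamma}/Z\le1/m$ from the dummy row. Its edges contribute at most:

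- $1-\xi+1/(m\xi)$ in a $P$ layer;
- $1-\xi+1/\nu$ on the decoy in Regime I;
- $(1-l\xi^2)+(l-1)\xi^2$ in $Q_{L+1-l}$ in Regime II;
- $1-\xi+\nu/\xi$ on the decoy in Regime III.

Each bound is at most $1-\xi^2\le1-2/m$. So inner columns sum to at most $1$.

*The dummy column* sums to at most $\sum_{i\le n}a_i+1$. This is at most $n-s+2\xi s$ in Regime I, and at most $n-s+2\xi s+2N$ otherwise.

Let $\zeta=3/(\kappa L^2)$ in Regime I and $\zeta=2/(\kappa L)$ otherwise. Since $n-s\ge0.9n$ and $2N=s/L$, we have shown
$$Y\mathbf 1\ge e^{-\zeta}\tilde r,\qquad Y^\top\mathbf 1\le e^{\zeta}\tilde c .$$
Equivalently, $\Psi_\gamma(G)\le F+\gamma\zeta\mathbf 1$ and $\Psi_\gamma(F)\ge G-\gamma\zeta\mathbf 1$. Finally $\gamma\zeta\le\lambda$, by $\gamma\le1/\log n$ in Regime I and by (4) otherwise. ∎

### 7.4 Proof of Theorem 1

We assume only that $h_0$ is constant on real points and that $\mu(h_0)\le0$. For $\gamma<\gamma^\circ$, define the convex function
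$$V_\gamma(y)=\max_{i\le n+1}(G^\gamma_i-y_i)+\max_{i\le n}(y_i-F^\gamma_i).$$
On $\mathcal K$ it has three properties.

**(i)** $\mu(y)\le V_\gamma(y)$. To see this, take the dummy in the first maximum and an outlier in the second.

**(ii)** Call $h$ *fresh* if $h=h_0$, or if $h=\Psi_{\gamma'}(y)$ for some $\gamma'>0$ and some $y\in\mathcal K$ with $\mu(y)\le3\tau$. By Lemma 2(b,d), a fresh vector has $\max_{i\le n}h_i-\min_{i\le n+1}h_i\le5\tau$. Lemma 3(b) then gives $V_\gamma(h)\le8\tau$ for every $\gamma<\gamma^\circ$.

**(iii)** If $\mu(y)>3\tau$, then $V_\gamma(\Psi_\gamma(y))\le V_\gamma(y)+2\lambda$. Indeed, $y_d-F_d=y_d+2\tau\le y_o-F_o$, so the second maximum may include the dummy. Calling the two maxima $\alpha$ and $\beta$, we have $G-\alpha\mathbf 1\le y\le F+\beta\mathbf 1$. Order reversal and Lemma 3(a) give
$$G-(\beta+\lambda)\mathbf 1\le\Psi_\gamma(y)\le F+(\alpha+\lambda)\mathbf 1 .$$

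Now let
$$T=\frac\tau{2\lambda}=\frac{\kappa L^2\log m}{960}.$$
The steps with $\gamma_t\ge\gamma^\circ$ come first. During them, induction with Lemma 2(c,d) shows that every $h_t$ lies in $\mathcal K$, is fresh, and has price at most $3\tau$.

For a later step $t\le T$, let $\Sigma_t\le15\tau$ be the variation in Lemma 3(c) accumulated up to $\gamma_t$. We prove by induction that
$$h_j\in\mathcal K\quad\text{and}\quad V_{\gamma_t}(h_j)\le8\tau+\Sigma_t+2\lambda t\qquad\text{for all }j\le t. \tag{6}$$

For $j<t$, the bound holds with $2\lambda(t-1)$ in place of $2\lambda t$. At the first such step this follows from (ii). Afterwards it follows from the induction hypothesis, because $|V_{\gamma_t}-V_{\gamma_{t-1}}|\le\Sigma_t-\Sigma_{t-1}$.

By convexity, $y_t$ lies in $\mathcal K$ and obeys the same bound. Property (i) gives $\mu(y_t)\le24\tau$, so $h_t\in\mathcal K$ by Lemma 2(c). If $\mu(y_t)\le3\tau$, then $h_t$ is fresh and (ii) applies. Otherwise (iii) applies. Either way, (6) holds.

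Thus $y_t\in\mathcal K$ for all $t\le T$. By Lemma 2(a), every convex combination $X$ of these plans has $X(\mathcal T)\le s/m$. Lemma 1 puts its real block at distance at least $s/3-s/m\ge s/4$ from every $\eta s$-approximation. By (R2), the rounded plan has mass at most $s/m+1<s/3$ on $\mathcal T$, so it is not an $\eta s$-approximation. Finally, (1) gives $T=\Omega(\kappa\eta^{-2}\log s)$. ∎

### 7.5 Proofs of Lemmas 4 and 5

**Lemma 4.** Let $r'=B\mathbf 1+p$, $c'=B^\top\mathbf 1+q$ and $s'=\|B\|_1$. By the first-order conditions, $(B,p,q)$ minimizes cost minus $\gamma$ times total entropy among triples feasible for $(r',c',s')$.

Apply (R1) to an optimal triple for $(r,c,s)$, with target $(r',c',s')$. This gives a feasible triple $(Y,p^Y,q^Y)$ with $\langle C,Y\rangle\le\mathrm{OPT}+23E$.

Both $B$ and $Y$ have mass $s'$, so $H(B)-H(Y)\le2s'\log n$. Concavity and subadditivity of $-x\log x$ give
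$$H(p)\le H(r')+s'(1+\log\|r'\|_1),\qquad H(p^Y)\ge H(r')-H(Y\mathbf 1)\ge H(r')-s'\log\frac n{s'} .$$
Hence $H(p)-H(p^Y)\le s'\log(en\|r'\|_1/s')\le s'(\Lambda+0.03)$. The same holds for $q$.

The total entropy difference is at most $5s\Lambda$. Applying (R1) once more, the output costs at most $\mathrm{OPT}+46E+5\gamma s\Lambda\le\mathrm{OPT}+\eta s$. ∎

**Lemma 5.** Let $J=\lceil\log_2(1/\delta)\rceil\le1/\delta$, so $e_1\le2^J\delta$. If $e_t\le2^i\delta$, then at most $4W/(2^i\delta)$ later terms exceed $2^{i-1}\delta$. A term at most $2^{i-1}\delta$ therefore occurs within $4W/(2^i\delta)+1$ further steps. Summing over $i=J,\dots,1$ gives at most $5W/\delta$ steps. ∎

### 7.6 Proof of Theorem 2

Rescaling the masses rescales the plans, so assume $\max\{\|r\|_1,\|c\|_1\}=1$ and $s=1/\kappa$. Write the plans as $\operatorname{diag}(e^u)\tilde K\operatorname{diag}(e^v)$ with $\tilde K=e^{-D\tilde C}$.

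**Accuracy.** Any such plan satisfies $B_{ij}=e^wp_iq_jK_{ij}$ with $w=-u_d-v_d$. It also satisfies $\omega B_{ij}=p_iq_jK_{ij}e^{-AD}$, so
$$\omega\|B\|_1\le\|p\|_1\|q\|_1e^{-D}. \tag{7}$$
Suppose its rows are exact and its column error is $\mathcal E\le\eta s/250$. Then $\|q\|_1=\|c\|_1-s-\omega$, so $\big|\|B\|_1-s-\omega\big|\le\mathcal E$.

Since $e^{-D}\le s^2e^{-10/\eta}\le\eta s^2/1000$, (7) gives $\omega\le\eta s/500$. Therefore $E\le2\mathcal E+\omega\le\eta s/100$, and Lemma 4 applies.

**Potentials.** Let $v$ result from a column step applied to $u$, and let $U=\sum_{i\le n}e^{u_i}$. Every entry of $\tilde K^\top e^u$ lies in $[e^{-D}U,\,U+e^{u_d}]$. Hence
$$\operatorname{osc}(v-\log\tilde c)\le D+\log(1+e^{u_d}/U).$$
At an exact scaling $(u^\star,v^\star)$, we have $e^{u_d}/U\le\|q\|_1/\|B\|_1\le\kappa$. After the first row step, $e^{u_i}\in[\tilde r_i/(n+1),\tilde r_i]$, so $e^{u_d}/U\le(n+1)\kappa$.

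Let $v_t$ be the result of the $t$-th column step. These bounds give $\operatorname{osc}(v_1-v^\star)\le3D$. The map $v_t\mapsto v_{t+1}$ preserves order, commutes with adding constants, and fixes $v^\star$. Thus $\operatorname{osc}(v_t-v^\star)\le3D$ for all $t\ge1$.

**Iteration count.** Let $\mathcal E_t\le4$ be the column error after the row step that follows $v_t$. Consider the balanced dual objective $\|X\|_1-\langle u,\tilde r\rangle-\langle v,\tilde c\rangle$. The column residual sums to zero, so by convexity the objective is within $\frac32D\mathcal E_t$ of its minimum.

The total mass is at most $2$. By Pinsker's inequality, the next column step lowers the objective by at least $\mathcal E_t^2/4$. Therefore $\sum_{j\ge t}\mathcal E_j^2\le6D\mathcal E_t$. Lemma 5 with $e_t=\mathcal E_t/4$ and $\delta=\eta s/1000$ gives $O(D/(\eta s))=O(\kappa\Lambda/\eta^2)$ steps. ∎

### 7.7 Proof of Theorem 3

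Normalize as in Section 7.6, and note that $D=10\Lambda/\eta\ge10$. Let $z_t$ be the iterate after $t$ sweeps. Set $T=\lceil3\cdot10^5D/\eta\rceil$ and $\sigma=s/(2T)$. Since $T\le5\cdot10^4D^2$ and $\log\kappa\le D/10$, we have $\log(2/\sigma)+1\le2D$.

**Step 1: the iterates stay in a box.** Put $\alpha_t=\log r-u_t$. Then $\alpha_0=0$ and
$$\alpha_{t+1,i}=\log\big(1+e^{w_t}(Kq_t)_i\big).$$
So $\alpha_t\ge0$ and $\operatorname{osc}(\alpha_t)\le D$. Likewise $q_t\le c$.

Let $\bar\alpha_t=\langle r,\alpha_t\rangle/\|r\|_1$. Jensen's inequality and $\|B_t\|_1=s$ give
$$\bar\alpha_{t+1}-\bar\alpha_t\le\log\frac{s+\|p_t\|_1}{\|r\|_1}.$$
If $\|p_t\|_1\le\sigma$, this increment is at most $1/(2T)$. Otherwise $\min_i\alpha_{t,i}\le\log(1/\sigma)$ and the increment is at most $\log2$, so $\bar\alpha_{t+1}\le D+\log(2/\sigma)$.

It follows that $\bar\alpha_t\le3D$ for $t\le T$. Hence the entries of $\alpha_t$ lie in $[0,4D]$, and Jensen's inequality gives $\|p_t\|_1\ge se^{-3D}$.

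Next we use $s=e^{w_t}p_t^\top Kq_t$. It gives $w_t\ge\log s\ge-D$. If $\|q_t\|_1>\sigma$, as is the case at $t=0$, it also gives $w_t\le6D$. Otherwise the mass before the $w$-update is $\|c\|_1-\|q_t\|_1\ge s-\sigma$, so $w_t\le w_{t-1}+1/T$.

Thus $w_t\le7D$, and $0\le\log c_j-v_{t,j}\le\log(1+e^{7D})\le8D$. Altogether, $\|z_t-z_T\|_\infty\le8D$ for $0\le t\le T$.

**Step 2: the remaining decrease.** Let $e_t=\min\{E_t/s,1\}$. Convexity gives $\varphi(z_t)-\varphi(z_T)\le8DE_t$.

The pair $(u_0,v_0)$ minimizes $\|p\|_1+\|q\|_1-\langle u,r\rangle-\langle v,c\rangle$, and $\|B_0\|_1=\|B_T\|_1$. Hence $\varphi(z_0)-\varphi(z_T)\le s(w_T-w_0)\le8Ds$. Since $\varphi(z_t)$ is nonincreasing,
$$\varphi(z_t)-\varphi(z_T)\le8Ds\,e_t. \tag{8}$$

**Step 3: the decrease in one sweep.** Each update minimizes $\varphi$ exactly in one block. If it changes $x=(B,p,q)$ to $x'$, it lowers $\varphi$ by
$$\sum_e\rho(x'_e,x_e)\ge\|\sqrt{x'}-\sqrt x\|_2^2 .$$
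Let $\Delta=\varphi(z_{t-1})-\varphi(z_t)$, and let $B^u,B^v$ be the matrices after the first two updates of sweep $t$. Then
$$\|\sqrt{B^v}-\sqrt{B_t}\|_2\le\sqrt\Delta,\qquad \|\sqrt{B^u}-\sqrt{B_t}\|_2\le\sqrt{2\Delta}.$$
If $\|\sqrt Y-\sqrt{B_t}\|_2=\delta$, Cauchy–Schwarz gives $\|Y-B_t\|_1\le\delta(2\sqrt s+\delta)$. Since $B^u\mathbf 1+p_t=r$ and $(B^v)^\top\mathbf 1+q_t=c$,
$$E_t\le\|B^u-B_t\|_1+\|B^v-B_t\|_1\le5\sqrt{s\Delta}+3\Delta .$$
Considering the cases $\Delta\le s$ and $\Delta>s$, we get $\Delta\ge se_t^2/64$.

With (8), this yields $\sum_{t<j\le T}e_j^2\le512De_t$. Lemma 5 with $\delta=\eta/100$ gives a sweep $t\le T$ with $E_t\le\eta s/100$. Lemma 4 completes the proof. ∎

### 7.8 Proof of Theorem 4

Let $N=\lceil8\eta s\rceil$, so $8\le N\le9\eta s$. Choose disjoint index sets $I$ and $J$ of sizes $s-N$ and $N$. Put $C_{ii}=0$ on $I$, $C_{ij}=20\eta$ for distinct $i,j\in I$, and $C_{ii}=\frac12$ on $J$. All other costs are $1$. The diagonal plan on $I\cup J$ shows that $\mathrm{OPT}\le N/2$.

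**Large $\gamma$.** Suppose $e^{-20\eta D}\ge s^{-1/2}$. In both algorithms, the $I\times I$ block of an iterate is a multiple of the kernel and has mass at most $s$. Its diagonal therefore has mass at most $2\sqrt s$. By (R2), this mass is at most $s/2$ after rounding. The cost is then at least $10\eta s>N/2+\eta s$, so no iterate succeeds.

We may therefore assume
$$D\ge\frac{\log s}{40\eta}\ge\frac{\log n}{80\eta}. \tag{9}$$
We claim that an iterate fails if $B_{ii}\le\frac14$ for all $i\in J$. Its rounding has mass at most $N/4+1\le N/2$ on those entries, and mass at least $N$ in rows outside $I$. It therefore costs at least $3N/4>N/2+\eta s$.

**Plain Sinkhorn.** Let $\operatorname{diag}(a)\tilde K\operatorname{diag}(a)$ be the exact symmetric scaling for the smaller budget $s-2N$. Its real block has mass $s-2N+\omega\ge1$, and $\omega\le1$ by (7) and (9). The rows in $I$ thus send mass at least $N-1\ge1$ to the dummy.

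Some $i\in I$ then has $a_ia_d\ge1/n$ and $a_i^2\le1$, so $a_d\ge1/n$. Every real $j$ has $a_j\le1/a_d\le n$. Also $1\le\|B\|_1\le n^2/a_d^2$ gives $a_d\le n$. The row equations now give $a_j\ge1/(n(n+1))$. So $h^\star=\gamma\log a$ satisfies $\operatorname{osc}(h^\star)\le4\gamma\log n$.

For the true budget $s$, the vector $\Psi_\gamma(h^\star)$ differs from $h^\star$ only at the dummy, by
$$\gamma\log\frac{n-s+2N}{n-s}\le\frac{20\gamma\eta}\kappa .$$
Since $\Psi_\gamma$ is nonexpansive in $\operatorname{osc}$,
$$\operatorname{osc}(h_t)\le8\gamma\log n+\frac{20t\gamma\eta}\kappa\le\frac14\qquad\text{for }t\le\frac{\kappa D}{160\eta}.$$
For these steps and $i\in J$, compare $B_{ii}$ with the dummy entry of its normalized row or column. This gives $B_{ii}\le e^{-D/4}\le\frac14$. With (9), the first bound follows.

**Algorithm 2.** Apply $e^x\ge1+x$ on the support of the diagonal plan and its slacks. This gives $\inf\varphi\ge2n-s-DN/2$. Also $\varphi(z_0)=2n+s-w_0s$, with $-2\log n\le w_0\le1$. By (9), the total decrease of $\varphi$ is at most $s\Gamma$, where $\Gamma=250\eta D$.

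A $w$-update of size $\delta$ lowers $\varphi$ by $sg$, where $g=e^{-\delta}-1+\delta$. For $\delta\ge0$ we have $g\ge\frac12(1-e^{-\delta})^2$, so in all cases $\delta\le g+\sqrt{2g}$. Summing and using Cauchy–Schwarz,
$$w_t\le1+\Gamma+\sqrt{2t\Gamma}\le\frac D4\qquad\text{for }t\le\frac D{32000\,\eta}.$$
Since $p,q\le\mathbf 1$, these iterates have $B_{ii}\le e^{w_t-D/2}\le\frac14$ on $J$. With (9), the second bound follows. ∎
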